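\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Gramian Proof of the Finite-Time Error Bound for\\
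Q-Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error of linear Q-learning follows a switching linear system driven by martingale noise. Lee and Lim proved that if the joint spectral radius (JSR) of this system is below one at some step-size, then for every small step-size $\alpha$ the expected error is at most an exponentially decaying term plus $O(\sqrt\alpha)$. This paper derives their theorem from a single one-step inequality for the quadratic form $x_k^\top\bG_k^{-1}x_k$, where $x_k$ is the error and $\bG_k$ is an averaged Gramian of the modes already visited. The proof uses no Lyapunov norm, smoothing, error decomposition, or preliminary moment bound. The resulting estimate holds in mean square, has no polynomial factor in its transient, and has a noise floor independent of the initial point. We also give short proofs of their deterministic theorem and their fixed-step-size bound, with no loss in the constants.
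\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} estimates the optimal action values of a Markov decision process (MDP) from sampled transitions. When these values are restricted to the span of a few features, the algorithm is called linear Q-learning, and it can diverge. Lee and Lim~\cite{leelim} wrote its error as a switching linear system (SLS) and showed that a joint spectral radius (JSR) below one yields finite-time error bounds. Their analysis culminates in~\cite[Theorem~6]{leelim}, which assumes nothing about the size of the iterates. We call this the main theorem and restate it as \cref{thm:main}.

The difficulty is that later modes of the SLS depend on earlier noise, so the noise terms in the unrolled recursion are not orthogonal. Lee and Lim first build a Lyapunov norm from all products of modes. They then split the error into four auxiliary processes. One pass through these processes bounds the second moment, and another gives the error estimate.

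In this paper, we build the Lyapunov function from the modes that have already occurred. It is then exactly quadratic, and its matrix is known before the next sample is drawn. The cross term with the noise therefore has mean zero, and the theorem reduces to a scalar linear recursion. The complete proof occupies \cref{sec:det,subsec:noise,subsec:small}, and its only external tool beyond elementary linear algebra and probability is Banach's fixed-point theorem.

Two supplements cover the neighboring results. \Cref{subsec:fixed} proves the fixed-step-size bound~\cite[Theorem~3]{leelim} and shows that the main theorem holds for every admissible choice of its constants. The Gramian argument does not give those constants, so that subsection uses a shortened form of the filter argument of~\cite{leelim}. Appendix~\ref{app:norm} proves the assertions about the Lyapunov norm in~\cite[Theorem~1]{leelim}.

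\section{Related Work}
The SLS representation and the reference filter used in~\cite{leelim} come from the tabular analysis of Lee~\cite{lee}, which draws on a linearization of the Bellman maximum in~\cite{goyal}. Two general methods also apply once the JSR condition has been converted into a contraction norm~\cite{rota}. The first replaces the squared norm by a generalized Moreau envelope~\cite{chen2020,chen2026}. It needs the smoothness and approximation properties of the envelope, and a smoothing parameter tuned so that the contraction survives. The second subtracts an averaged noise sequence from the iterates~\cite{bravo}. Chandak~\cite{chandak} combines it with an induction on the second moment to obtain elementary bounds for diminishing step-sizes. The Gramian argument needs none of these steps, including the construction of the norm.

Its ingredients are familiar elsewhere. An inverse covariance matrix is the usual Lyapunov weight in stability proofs for Kalman filters~\cite{reif}. Quadratic Lyapunov functions that depend on past modes are standard for switching systems~\cite{leedullerud}. Our drift computation is essentially the joint convexity of $(x,\bG)\mapsto x^\top\bG^{-1}x$~\cite{boyd}. The contribution here is the averaged recursion~\eqref{eq:gramian}, whose bounds are uniform in the step-size, and its use for Q-learning.

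\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$ for a random vector $X$, $\co$ for the convex hull, and $\preceq$ for the semidefinite order. An empty matrix product equals $I$.

\subsection{Linear Q-Learning}
Fix an MDP with finite state and action sets $\calS$ and $\calA$, transition matrix $P\in\R^{|\calS||\calA|\times|\calS|}$, rewards $r(s,a,s')$, expected reward vector $R$, and discount factor $\gamma\in(0,1)$. Fix also a distribution $d$ on $\calS\times\calA$ and a feature matrix $\Phi\in\R^{|\calS||\calA|\times m}$ with rows $\phi(s,a)^\top$. None of these data depends on the step-size $\alpha>0$. Put
\[
D:=\diag(d),\quad R_{\max}:=\max|r|,\quad
\phi_{\max}:=\max_{s,a}\|\phi(s,a)\|,\quad
V_\theta(s):=\max_a\phi(s,a)^\top\theta .
\]
The samples $(s_k,a_k,s_k')$ are i.i.d., with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$. From a deterministic $\theta_0$, linear Q-learning computes
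\[
\theta_{k+1}=\theta_k+\alpha\widehat g_k,\qquad
\widehat g_k:=\phi(s_k,a_k)\bigl(r(s_k,a_k,s_k')+\gamma V_{\theta_k}(s_k')-\phi(s_k,a_k)^\top\theta_k\bigr).
\]
Let $\calF_k$ be generated by the samples before time $k$. This $\sigma$-field is finite, so measurability and integrability are automatic below. Define
\[
g(\theta):=\Phi^\top D(R+\gamma PV_\theta-\Phi\theta),\qquad
\bT_\alpha(\theta):=\theta+\alpha g(\theta),\qquad
w_k:=\widehat g_k-g(\theta_k).
\]
Then
\begin{equation}\label{eq:sa}
\theta_{k+1}=\bT_\alpha(\theta_k)+\alpha w_k,\qquad \E[w_k\mid\calF_k]=0 .
\end{equation}
A zero of $g$ is called a projected Bellman fixed point.

\subsection{Joint Spectral Radius}
For a deterministic policy $\pi:\calS\to\calA$, let $(\bPi^\pi Q)(s):=Q(s,\pi(s))$. The switching family $\calA_\alpha$ consists of the finitely many modes
\[
\bA_\pi:=I-\alpha\Phi^\top D\Phi+\alpha\gamma\Phi^\top DP\bPi^\pi\Phi .
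\]
Let $N_\ell(\alpha)$ be the largest norm of a product of $\ell$ modes. Multiplying out convex combinations shows that $N_\ell(\alpha)$ also bounds the norm of every product of $\ell$ matrices from $\co(\calA_\alpha)$. The JSR~\cite{rota} is $\rho(\calA_\alpha):=\lim_{\ell}N_\ell(\alpha)^{1/\ell}$. For $\beta>\rho(\calA_\alpha)$, the root test shows that
\[
K_\beta(\alpha):=\sup_{\ell\ge0}\beta^{-\ell}N_\ell(\alpha)
\qquad\text{and}\qquad
C_\beta(\alpha):=\sum_{\ell\ge0}\beta^{-2\ell}N_\ell(\alpha)^2
\]
are finite. The bounds of~\cite{leelim} also contain
\[
L:=\max_{\pi,\pi'}\|\Phi^\top DP(\bPi^\pi-\bPi^{\pi'})\Phi\| .
\]
Thus $\co(\calA_\alpha)$ has diameter $\alpha\gamma L$. A stochastic policy is a mixture of deterministic ones (draw an action independently at each state). Its mode therefore lies in $\co(\calA_\alpha)$, and allowing such policies does not change $L$.

\section{Analysis of Deterministic Linear Q-Learning}\label{sec:det}
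We first obtain the SLS representation of~\cite{leelim} from the usual mean value argument for piecewise affine maps.

\begin{lemma}\label{lem:sls}
For all $\theta,\bar\theta\in\R^m$ there is $\bA\in\co(\calA_\alpha)$ with $\bT_\alpha(\theta)-\bT_\alpha(\bar\theta)=\bA(\theta-\bar\theta)$.
\end{lemma}

\begin{proof}
Along the segment from $\bar\theta$ to $\theta$, the action values are finitely many affine functions of one variable. The segment therefore splits into finitely many closed pieces, on each of which a single deterministic policy $\pi$ is greedy. On such a piece, $\bT_\alpha(z)=\bA_\pi z+\alpha\Phi^\top DR$. If the piece is a fraction $\lambda$ of the segment, the increment of $\bT_\alpha$ across it is $\lambda\bA_\pi(\theta-\bar\theta)$. Add these increments.
\end{proof}

\begin{theorem}\label{thm:det}
If $\rho(\calA_\alpha)<\beta<1$, then $g$ has exactly one zero $\theta^\star$, and
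\[
\|\bT_\alpha^k(\theta)-\theta^\star\|\le K_\beta(\alpha)\,\beta^k\|\theta-\theta^\star\|,
\qquad \theta\in\R^m,\quad k\ge0 .
\]
\end{theorem}

\begin{proof}
Applying \cref{lem:sls} $k$ times shows that $\bT_\alpha^k$ is Lipschitz with constant $N_k(\alpha)\le K_\beta(\alpha)\beta^k$. Some power of $\bT_\alpha$ is therefore a Euclidean contraction and has a unique fixed point $\theta^\star$. That power also fixes $\bT_\alpha(\theta^\star)$ and every fixed point of $\bT_\alpha$. Hence $\theta^\star$ is the unique fixed point of $\bT_\alpha$, that is, the unique zero of $g$. The Lipschitz bound gives the estimate.
\end{proof}

\section{Finite-Time Error Analysis of Linear Q-Learning}
From now on the JSR is below one at some step-size. The point $\theta^\star$ then exists, and it does not depend on $\alpha$ because $g$ does not. Set $x_k:=\theta_k-\theta^\star$.

\subsection{Noise Bound and the Main Theorem}\label{subsec:noise}
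A conditional variance is at most the conditional second moment, so
\begin{equation}\label{eq:variance}
\E[\|w_k\|^2\mid\calF_k]\le\E[\|\widehat g_k\|^2\mid\calF_k]
\le\phi_{\max}^2\bigl(R_{\max}+(1+\gamma)\|\Phi\theta_k\|_\infty\bigr)^2 .
\end{equation}
Since $\|\Phi\theta_k\|_\infty\le\phi_{\max}(\|\theta^\star\|+\|x_k\|)$, it follows that
\begin{equation}\label{eq:noise}
\E[\|w_k\|^2\mid\calF_k]\le\sigma_0^2+\sigma_1^2\|x_k\|^2,\qquad k\ge0,
\end{equation}
with $\sigma_0=\sqrt2\,\phi_{\max}(R_{\max}+(1+\gamma)\phi_{\max}\|\theta^\star\|)$ and $\sigma_1=\sqrt2(1+\gamma)\phi_{\max}^2$. Below, $\sigma_0,\sigma_1\ge0$ may be any constants satisfying~\eqref{eq:noise}.

Given $\bar\alpha>0$, call a pair of positive constants $(c,K)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
N_\ell(\alpha)\le K(1-c\alpha)^\ell\qquad\text{for all }\ell\ge0\text{ and }0<\alpha\le\bar\alpha .
\end{equation}
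This is the property required of the constants in~\cite[Lemma~8]{leelim}. The result to be proved is the following.

\begin{theorem}[{Lee and Lim~\cite[Theorems~5 and~6]{leelim}}]\label{thm:main}
Suppose that $\rho(\calA_{\bar\alpha})<1$. There is an admissible pair $(c,K)$ for which the following holds. Put
\[
C_0:=1+4K^2+\frac{4\gamma^2L^2K^4}{c^2},\qquad
C_1:=\frac{4K^2}{c}+\frac{4\gamma^2L^2K^4}{c^3},\qquad
M:=2C_0\|x_0\|^2+2C_1\alpha\sigma_0^2 .
\]
If $0<\alpha\le\bar\alpha$ and $2C_1\sigma_1^2\alpha\le1$, then for every $k\ge0$ we have $\E\|x_k\|^2\le M$ and
\begin{equation}\label{eq:main}
\begin{aligned}
\E\|x_k\|\le{}&K\Bigl(1-\frac{c\alpha}2\Bigr)^k\|x_0\|
+\alpha\gamma LK^2k\Bigl(1-\frac{c\alpha}2\Bigr)^{k-1}\|x_0\|\\
&+\Bigl(1+\frac{2\gamma KL}{c}\Bigr)K\sqrt{\frac{2\alpha}{c}}\,\bigl(\sigma_0^2+\sigma_1^2M\bigr)^{1/2}.
\end{aligned}
\end{equation}
\end{theorem}

\subsection{Analysis in the Small Step-Size Case}\label{subsec:small}
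We prove a stronger estimate, in which neither $L$ nor $M$ appears.

\begin{theorem}\label{thm:gramian}
Let $\rho(\calA_{\bar\alpha})<\bar\beta<1$, let $c:=(1-\bar\beta)/\bar\alpha$, and let $K\ge C_{\bar\beta}(\bar\alpha)^{1/2}$. If $0<\alpha\le\bar\alpha$ and $4K^2\sigma_1^2\alpha\le c$, then
\begin{equation}\label{eq:strong}
\E\|x_k\|^2\le K^2\Bigl(1-\frac{c\alpha}2\Bigr)^{2k}\|x_0\|^2+\frac{2\alpha K^2\sigma_0^2}{c},\qquad k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $t:=\alpha/\bar\alpha$, $\beta:=1-c\alpha=1-t+t\bar\beta$, and $\lambda:=t\bar\beta/\beta\in(0,1]$. We have $\bT_\alpha(\theta)=(1-t)\theta+t\bT_{\bar\alpha}(\theta)$. Applying \cref{lem:sls} to $\bT_{\bar\alpha}$ at $\theta_k$ and $\theta^\star$ turns~\eqref{eq:sa} into
\[
x_{k+1}=\beta v_k+\alpha w_k,\qquad v_k:=(1-\lambda)x_k+\lambda\bB_kx_k,
\]
where $\bB_k\in\mathcal B:=\bar\beta^{-1}\co(\calA_{\bar\alpha})$ is chosen as a function of $\theta_k$. With the same weights, define
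\begin{equation}\label{eq:gramian}
\bG_0:=I,\qquad \bG_{k+1}:=(1-\lambda)\bG_k+\lambda\bigl(I+\bB_k\bG_k\bB_k^\top\bigr).
\end{equation}

\emph{Bounds on $\bG_k$.} Consider the Gramians $\sum_{\ell=0}^n(\bM_1\cdots\bM_\ell)(\bM_1\cdots\bM_\ell)^\top$ of words $\bM_1,\dots,\bM_n$ in $\mathcal B$, where $n\ge0$. Each lies between $I$ and $K^2I$, because $\|\bM_1\cdots\bM_\ell\|\le\bar\beta^{-\ell}N_\ell(\bar\alpha)$. The affine map $\bG\mapsto I+\bB_k\bG\bB_k^\top$ sends the Gramian of a word to the Gramian of that word with $\bB_k$ placed in front. By induction, $\bG_k$ is a convex combination of Gramians, and so
\begin{equation}\label{eq:sandwich}
I\preceq\bG_k\preceq K^2I .
\end{equation}

\emph{Drift.} Let $W_k:=x_k^\top\bG_k^{-1}x_k$, so that $\|x_k\|^2\le K^2W_k$. Completing the square gives $x^\top\bG^{-1}x=\max_y(2y^\top x-y^\top\bG y)$ for every positive definite $\bG$. For any $y$, with $z:=\bB_k^\top y$,
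\[
2y^\top v_k-y^\top\bG_{k+1}y
\le(1-\lambda)\bigl(2y^\top x_k-y^\top\bG_ky\bigr)+\lambda\bigl(2z^\top x_k-z^\top\bG_kz\bigr)\le W_k .
\]
Hence $v_k^\top\bG_{k+1}^{-1}v_k\le W_k$. Both $v_k$ and $\bG_{k+1}$ are $\calF_k$-measurable, so the cross term in $W_{k+1}$ has conditional mean zero. By~\eqref{eq:noise} and~\eqref{eq:sandwich},
\begin{equation}\label{eq:drift}
\begin{aligned}
\E[W_{k+1}\mid\calF_k]
&=\beta^2v_k^\top\bG_{k+1}^{-1}v_k+\alpha^2\E[w_k^\top\bG_{k+1}^{-1}w_k\mid\calF_k]\\
&\le\bigl((1-c\alpha)^2+\alpha^2K^2\sigma_1^2\bigr)W_k+\alpha^2\sigma_0^2 .
\end{aligned}
\end{equation}

\emph{Iteration.} With $u:=c\alpha\in(0,1)$, the coefficient of $W_k$ is at most $(1-u)^2+u/4\le(1-u/2)^2$. Since $W_0=\|x_0\|^2$ and $\sum_{j\ge0}(1-u/2)^{2j}\le2/u$, we get
\[
\E W_k\le(1-u/2)^{2k}\|x_0\|^2+2\alpha\sigma_0^2/c .
\]
Multiplying by $K^2$ proves~\eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
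Take $c$ and $K$ as in \cref{thm:gramian}, and put $t:=\alpha/\bar\alpha$. Each mode in $\calA_\alpha$ equals $(1-t)I+t\bA$ for some $\bA\in\calA_{\bar\alpha}$, and $N_j(\bar\alpha)\le K\bar\beta^j$. Expanding a product gives
\[
N_\ell(\alpha)\le\sum_{j=0}^\ell\binom{\ell}{j}(1-t)^{\ell-j}t^jK\bar\beta^j=K(1-c\alpha)^\ell ,
\]
so the pair is admissible. Since $C_1\ge4K^2/c$, the step-size condition of \cref{thm:main} implies that of \cref{thm:gramian}. The right side of~\eqref{eq:strong} is at most $M$. Taking square roots in~\eqref{eq:strong} gives
\[
\E\|x_k\|\le K\Bigl(1-\frac{c\alpha}2\Bigr)^k\|x_0\|+K\sqrt{\frac{2\alpha}{c}}\,\sigma_0 ,
\]
which is~\eqref{eq:main} with all terms containing $L$ or $M$ deleted.
\end{proof}

The constant $c$ is the one constructed in~\cite{leelim}. Their $K$ is a product of two norm-equivalence constants. With the values supplied by~\cite[Appendix~B]{leelim}, its square is a geometric-series upper bound for $C_{\bar\beta}(\bar\alpha)$, so \cref{thm:gramian} applies to that $K$. Smaller admissible values of $K$ may exist, and \cref{cor:any} covers them too.

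\subsection{Analysis at a Fixed Step-Size}\label{subsec:fixed}
The next estimate is independent of \cref{subsec:small}. It keeps the reference filter of~\cite{lee,leelim} but starts it at zero, as is done for the averaged noise in~\cite{bravo,chandak}. One auxiliary process then suffices, and the term of order $k\beta^{k-1}$ never arises.

\begin{theorem}\label{thm:fixed}
Suppose that $0\le\beta<1$ and $N_\ell(\alpha)\le K\beta^\ell$ for all $\ell\ge0$. If $\sigma\ge0$ and $\|w_i\|_{L^2}\le\sigma$ for all $i<k$, then
\[
\|x_k\|_{L^2}\le K\beta^k\|x_0\|+\Gamma\sigma,\qquad
\Gamma:=\Bigl(1+\frac{\alpha\gamma LK}{1-\beta}\Bigr)\frac{\alpha K}{\sqrt{1-\beta^2}} .
\]
\end{theorem}

\begin{proof}
By \cref{lem:sls}, $x_{j+1}=\bA_jx_j+\alpha w_j$ with $\bA_j\in\co(\calA_\alpha)$. Fix $\bA\in\calA_\alpha$ and put $\eta_j:=\alpha\sum_{i<j}\bA^{j-1-i}w_i$. The summands are martingale differences, hence orthogonal, so $\|\eta_j\|_{L^2}\le\alpha K\sigma/\sqrt{1-\beta^2}$ for $j\le k$. Moreover,
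\[
x_{j+1}-\eta_{j+1}=\bA_j(x_j-\eta_j)+(\bA_j-\bA)\eta_j,\qquad\|\bA_j-\bA\|\le\alpha\gamma L .
\]
Unrolling this identity on each sample path gives
\[
\|x_k\|\le K\beta^k\|x_0\|+\|\eta_k\|+\alpha\gamma LK\sum_{j<k}\beta^{k-1-j}\|\eta_j\| .
\]
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $\rho(\calA_\alpha)<\beta<1$ and $K:=K_\beta(\alpha)$. If $\|\theta_k\|_\infty\le B_\theta$ almost surely for all $k$, then
\[
\E\|x_k\|\le K\beta^k\|x_0\|+\Gamma S,\qquad
S:=\phi_{\max}\Bigl(R_{\max}+(1+\gamma)B_\theta\max_{s,a}\|\phi(s,a)\|_1\Bigr).
\]
In particular, $\limsup_k\E\|x_k\|\le\Gamma S$.
\end{corollary}

\begin{proof}
By~\eqref{eq:variance}, \cref{thm:fixed} applies with $\sigma=S$.
\end{proof}

This implies~\cite[Theorem~3]{leelim}, whose bound is $K\beta^k\|x_0\|+\alpha\gamma LK^2k\beta^{k-1}\|x_0\|+2\Gamma S$.

\begin{corollary}\label{cor:any}
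The conclusions of \cref{thm:main} hold for every admissible pair $(c,K)$.
\end{corollary}

\begin{proof}
Use \cref{thm:fixed} with $\beta=1-c\alpha$. Since $1-\beta^2\ge c\alpha$, we have $\Gamma\le(1+\gamma LK/c)K\sqrt{\alpha/c}$, and hence $2\Gamma^2\le C_1\alpha$. If $\E\|x_i\|^2\le M$ for all $i<k$, then~\eqref{eq:noise} allows $\sigma^2=\sigma_0^2+\sigma_1^2M$, and
\[
\E\|x_k\|^2\le\bigl(2K^2\|x_0\|^2+C_1\alpha\sigma_0^2\bigr)+C_1\alpha\sigma_1^2M\le\frac M2+\frac M2 .
\]
By induction, $\E\|x_k\|^2\le M$ for all $k$. \Cref{thm:fixed} with the same $\sigma$ now gives~\eqref{eq:main}.
\end{proof}

Under the boundedness assumption of \cref{cor:bounded}, inequality~\eqref{eq:noise} holds with $\sigma_0=2S$ and $\sigma_1=0$. With these values,~\eqref{eq:main} holds for all $0<\alpha\le\bar\alpha$ and is the noise-floor bound~\cite[Theorem~4]{leelim}.

\section{Conclusion}
This paper reduced the finite-time theorem of Lee and Lim to the drift inequality~\eqref{eq:drift}. Apart from producing the fixed point, the JSR condition is needed only to keep the Gramians~\eqref{eq:gramian} bounded. State-dependent noise is absorbed in the same inequality, so stability and the error bound are proved together. The derivation of~\eqref{eq:drift} is unchanged for deterministic step-sizes $\alpha_k\in(0,\bar\alpha]$, since~\eqref{eq:sandwich} holds for any sequence of weights in $[0,1]$.

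\appendix

\section{Proof for the JSR Lyapunov Norm}\label{app:norm}
Besides the conclusions of \cref{thm:det}, the statement of~\cite[Theorem~1]{leelim} describes a particular Lyapunov function, which goes back to~\cite{hu,lee}. Nothing above uses it, but its properties follow quickly.

\begin{proposition}
Let $\rho(\calA_\alpha)<\beta<1$, and define
\[
\nu_\ell(x):=\beta^{-\ell}\max_{\bM_1,\dots,\bM_\ell\in\calA_\alpha}\|\bM_\ell\cdots\bM_1x\|,\qquad
p(x):=\Bigl(\sum_{\ell\ge0}\nu_\ell(x)^2\Bigr)^{1/2}.
\]
Then $p$ is a norm, $\|x\|^2\le p(x)^2\le C_\beta(\alpha)\|x\|^2$, and
\[
p(\bA x)^2\le\beta^2\bigl(p(x)^2-\|x\|^2\bigr)\qquad\text{for all }\bA\in\co(\calA_\alpha).
\]
Consequently, $\bT_\alpha$ is a $\beta$-contraction for $p$, and $p(\bT_\alpha^k(\theta)-\theta^\star)\le\beta^kp(\theta-\theta^\star)$.
\end{proposition}

\begin{proof}
Each $\nu_\ell$ is a seminorm, $\nu_0(x)=\|x\|$, and $\nu_\ell(x)\le\beta^{-\ell}N_\ell(\alpha)\|x\|$. This gives the two-sided bound, and Minkowski's inequality shows that $p$ is a norm. The inequality $\nu_\ell(\bA x)\le\beta\nu_{\ell+1}(x)$ holds for $\bA\in\calA_\alpha$ by definition, and extends to $\co(\calA_\alpha)$ by convexity. Square it and sum over $\ell$. The last assertion follows from \cref{lem:sls}.
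\end{proof}

The Euclidean estimate in~\cite[Theorem~1]{leelim} follows from the two-sided bound, and the Q-function estimate then follows from $\|\Phi x\|\le\|\Phi\|\|x\|$.

\end{document}
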